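# Randomness Matters: Dynamic Policy Gradient with Few Stored Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic policy gradient (DynPG) solves a discounted Markov decision process through a sequence of contextual bandits. It needs no critic, because it evaluates the future by replaying all the policies it has trained. We ask how many of them have to be kept. Let $H=(1-\gamma)^{-1}$ and suppose that each bandit is solved to accuracy $\epsilon$. With $m\le H$ stored policies, the best known guarantee for methods of this kind is a loss of order $\epsilon H^2/m$. We prove that this trade-off is optimal for every deterministic replay order, and that random replay improves it exponentially. A nested variant of DynPG returns a single stationary policy with loss $\epsilon H^{1+o(1)}$ as soon as $m=\omega(\log H)$, whereas deterministic replay needs $H^{1-o(1)}$ policies for the same loss. We also prove a lower bound $\Omega(\epsilon H^{1+1/m})$ for arbitrary random replay.

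## 1 Introduction

### 1.1 Motivation

Approximate dynamic programming has to represent the value of the future. Value-based methods fit a critic. Policy search by dynamic programming (PSDP; Bagnell et al., 2003) and DynPG (Klein et al., 2024) instead store their earlier policies and simulate them, from the newest to the oldest. The resulting estimates are unbiased, and an error $\epsilon$ per stage costs only $O(\epsilon H)$ in total. Throughout, $H=(1-\gamma)^{-1}$ denotes the effective horizon.

The price is a stack of at least about $H$ policies, each of which may be a large network. Klein et al. (2024, Sec. 5.2) identify this storage cost as an obstacle. They propose to bring back a critic, which also brings back its bias. Without a critic, the known remedy is to loop over the last $m$ policies (Scherrer and Lesner, 2012; Scherrer, 2014), and then halving the memory doubles the loss. This leads to the following question.

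> **Is the storage cost of DynPG intrinsic? Or can a few stored policies, replayed in a better order, do the work of the whole stack?**

The answer depends on whether the order may be random; see Table 1.

**Table 1.** Memory and worst-case loss with an $\epsilon$-accurate bandit solver.

| SCHEME | STORED POLICIES | LOSS | REFERENCE |
|---|---|---|---|
| DynPG, whole stack | $O(H\log\frac{R^*}{\epsilon})$ | $O(\epsilon H)$ | Klein et al. (2024) |
| DynPG, last policy | $O(H\log\frac{R^*}{\epsilon})$ | $O(\epsilon H^2)$ | Klein et al. (2024) |
| Loop over $m$ policies | $m$ | $\epsilon H/(1-\gamma^m)$ | Scherrer (2014) |
| Deterministic replay (lower bound) | $m$ | $\epsilon H/(1-\gamma^m)$ as $\epsilon\to0$ | **Thm. 5.1** |
| NestPG, $L$ fixed | $L\lceil H^{1/L}\rceil$ | $O(\epsilon H\log^LH)$ | **Thm. 4.3** |
| NestPG | $\omega(\log H)$ | $\epsilon H^{1+o(1)}$ | **Cor. 4.4** |
| Arbitrary replay (lower bound) | $m$ | $\Omega(\epsilon H^{1+1/m})$ | **Thm. 5.2** |

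### 1.2 Related work

The closest work is Scherrer (2014), who compares schemes built on an approximate greedy step. His non-stationary policy iteration, NSPI($m$), interpolates between approximate policy iteration and PSDP. To our knowledge it has the best previous memory–accuracy trade-off in this setting. Lesner and Scherrer (2013) show that bounds of this form are tight for specific algorithms. Theorem 5.1 applies to all deterministic replay schemes. Vieillard et al. (2020) obtain linear horizon dependence by KL regularization, but they use critics and an exact regularized greedy step.

Our algorithm uses two existing tools. Holding a policy for a geometric time gives the $\kappa$-greedy operator of Efroni et al. (2018). Our skipping rule is a roll-out implementation of the dual Halpern iteration (Yoon et al., 2024). We take its coefficients from Lee (2026, Thm. 2), who proves that oracle errors accumulate only logarithmically in the fixed-point residual. Inequality (6) below is a one-sided version of his estimate. We prove it by a coupling argument in the spirit of Bravo and Cominetti (2018).

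The new step is to use these tools to compress a stack into one policy, and to nest the compressions across time scales. The recursion resembles the time–space trade-off of Bennett (1989). The binomial coefficient in Theorem 5.2 also governs checkpointing (Griewank, 1992).

### 1.3 Main contributions and outline

Section 2 defines replay schemes. Section 3 introduces nested dynamic policy gradient (NestPG). Section 4 bounds its loss, its memory and its number of bandit problems for any solver. For the tabular softmax solver this gives $H^{3+o(1)}$ gradient steps at fixed accuracy, where the bound of Klein et al. has order $H^4$. Section 5 gives the two lower bounds. All proofs are in the appendix.

## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards in $[-R^*,R^*]$ and discount $\gamma\in(0,1)$. A stationary policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$ and value $V^\pi$. The Bellman operators are $T^\pi V=r^\pi+\gamma P^\pi V$ and $T^*V=\max_\pi T^\pi V$, and $V^*$ is the optimal value. Logarithms are natural.

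We write $\langle f\rangle=\max_sf(s)$. This functional is monotone and sublinear, and it satisfies $\langle P^\pi f\rangle\le\langle f\rangle\le\|f\|_\infty$.

**Replay Plans.** A *plan* over a set of stored policies is a random sequence $(I_0,I_1,\dots)$, drawn independently of the trajectory. Each entry is a stored policy or the symbol *stop*. At time $u$ the agent acts according to $I_u$, and the episode ends at the first *stop*. The *value* $W\in\mathbb R^{\mathcal S}$ of a plan is its expected discounted return, and its *loss* is $\langle V^*-W\rangle$.

**Bandit Solvers.** Choosing one action and then following a plan is a contextual bandit. A solver is *$\epsilon$-accurate* if, given a plan with value $W$, it returns a stationary policy $\pi$ with
$$\langle T^*W-T^\pi W\rangle\le\epsilon .$$
This is the accuracy condition of Klein et al. (2024, Assumption 4.2), with the same $\epsilon$ at each stage. We assume $0<\epsilon\le R^*$.

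**Replay Schemes.** A scheme starts with an empty store. It repeatedly chooses a plan over the store, calls the solver, stores the answer and discards any policies it wishes. Finally it outputs a plan over the store. It has *memory $m$* if the store holds at most $m$ policies at every call and at the end. Its choices may be adaptive.

Plans include the stack of DynPG, the constant sequences of policy iteration, the loops of NSPI($m$), and the independent mixtures of conservative policy iteration (Kakade and Langford, 2002). State-dependent switching is excluded, since a switching rule, like a critic, is a further function of the state that has to be learned and stored.

## 3 Nested Dynamic Policy Gradient

### 3.1 Holding a Policy

For a *scale* $t\in[1,H]$, define $p_t\in[0,1]$ by
$$\gamma(1-p_t)=1-1/t .$$
Thus $p_1=1$ and $p_H=0$. The plan $\mathrm{Hold}_t(\pi,\Lambda)$ plays $\pi$ and, after each step, switches permanently to the plan $\Lambda$ with probability $p_t$. If $\Lambda$ has value $W$, then the value $T_t^\pi W$ of this plan is the unique solution of
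$$U=T^\pi\big((1-p_t)U+p_tW\big).\tag{1}$$

Equation (1) is the Bellman equation of an MDP with modified rewards and discount $1-1/t$. Hence one stationary policy attains $T_t^*W:=\max_\pi T^\pi_tW$ in all states, and $T_t^*W$ is the unique solution of (1) with $T^*$ in place of $T^\pi$. Define the *gap at scale $t$* by
$$g_t(\pi;\Lambda)=\langle T_t^*W-T_t^\pi W\rangle .$$
The solver controls $g_1$. Our target is $g_H(\pi;\Lambda)=\|V^*-V^\pi\|_\infty$, which does not depend on $\Lambda$.

### 3.2 The NestPG Algorithm

Fix a real ratio $b>1$ and a number of levels $L$ with $b^L\le H$. Put
$$n=\lceil b\rceil,\qquad\lambda=\log(n+1)>1,\qquad K=\lceil40\lambda\rceil .$$
Let $Z$ be a positive integer-valued random variable with $\mathbb P(Z\le z)=z/(z+2)$. It is drawn afresh at each use.

---

**Algorithm 1:** $\mathrm{Improve}_\ell(\bar\pi,\Lambda)$

**Input:** level $\ell\le L$, incumbent policy $\bar\pi$, plan $\Lambda$.

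1. If $\ell=0$, return the solver's answer for $\Lambda$.
2. Set $t=b^\ell$, $t'=b^{\ell-1}$ and $q=p_t/p_{t'}$.
3. Repeat the following *pass* $K$ times.
   - Let $\Lambda_d=\mathrm{Hold}_t(\bar\pi,\Lambda)$ for all $d\ge n$.
   - For $d=n-1,\dots,0$:
     - Let $\Gamma_d$ be the plan that follows $\Lambda$ with probability $q$, and otherwise draws $Z$ and follows $\Lambda_{\max(d+1,Z)}$.
     - Set $\pi_d=\mathrm{Improve}_{\ell-1}(\bar\pi,\Gamma_d)$ and $\Lambda_d=\mathrm{Hold}_{t'}(\pi_d,\Gamma_d)$.
   - Replace $\bar\pi$ by $\pi_0$ and discard $\pi_1,\dots,\pi_{n-1}$.
4. Return $\bar\pi$.

---

NestPG with $L$ levels takes $b=H^{1/L}$. It obtains a first incumbent by calling the solver on the plan *stop*. It then applies the update $\bar\pi\leftarrow\mathrm{Improve}_L(\bar\pi,\textit{stop})$ a total of $J=\lceil\log_2(2R^*/\epsilon)\rceil$ times and returns $\bar\pi$.

A pass is a short run of DynPG, with $\pi_0$ the newest policy, that differs from the original in two ways. Each policy is held for a geometric time, so that $n$ policies span the next scale. Also, the roll-out sometimes skips to an older policy. Skipping is what allows $\pi_0$ alone to replace the stack at the end of the pass.

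**On the memory.** At a solver call, each level holds its incumbent and at most $n-1$ other policies. The memory is therefore at most $nL$, independently of $\epsilon$. The replay rule depends only on $\gamma$, $b$ and the loop counters.

## 4 Convergence Analysis

### 4.1 Error Decomposition and General Convergence

We first decompose the error of one pass.

**Proposition 4.1.** *Consider a pass at level $\ell\ge1$. Let $G=g_t(\bar\pi;\Lambda)$ at its start, and let $e=\max_{d<n}g_{t'}(\pi_d;\Gamma_d)$. Then*
$$g_t(\pi_0;\Lambda)\le\tfrac34G+be+2b\lambda e,\tag{2}$$
$$g_{t'}(\bar\pi;\Gamma_d)\le G+be\qquad(0\le d<n).\tag{3}$$

In the terminology of Klein et al., the three terms of (2) are the truncation error, the accumulated optimization error and the stationary policy error. Without skipping, the usual bound for the last term has order $b^2e$, and nesting would gain nothing. Inequality (3) says that the incumbent is a good starting point for every inner call. This keeps the number of passes independent of $\epsilon$.

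**Proposition 4.2.** *Let the solver be $\epsilon$-accurate. Put $\epsilon_\ell=\epsilon(48b\lambda)^\ell$ and $\zeta=1/(48b\lambda)$. For $0\le\ell\le L$, the output $\pi$ of $\mathrm{Improve}_\ell(\bar\pi,\Lambda)$ satisfies*
$$g_{b^\ell}(\pi;\Lambda)\le\epsilon_\ell+\zeta\,g_{b^\ell}(\bar\pi;\Lambda).$$

Each level thus multiplies the horizon by $b$, but multiplies the error per unit of horizon only by $48\lambda$. This yields the main result.

**Theorem 4.3.** *Let $L\ge1$, $n=\lceil H^{1/L}\rceil$ and $\lambda=\log(n+1)$. For every MDP and every $\epsilon$-accurate solver, NestPG has memory $nL$, makes at most $1+JH(82\lambda)^L$ solver calls, and returns a stationary policy $\pi$ with*
$$\|V^*-V^\pi\|_\infty\le3\,\epsilon H\,(48\lambda)^L .$$

For example, $2\lceil\sqrt H\rceil$ policies give loss $O(\epsilon H\log^2H)$. A loop over the same number of policies gives order $\epsilon H^{3/2}$.

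**Corollary 4.4.**

1. *If $m/\log H\to\infty$ as $H\to\infty$, then memory $m$ suffices to find a stationary policy with loss $\epsilon H^{1+o(1)}$, using $JH^{1+o(1)}$ solver calls.*
2. *If $1\le m\le100\log H$, then memory $m$ suffices to find a stationary policy with loss at most $9\,\epsilon H^2\,3^{-m/1000}$.*

The second part replaces the factor $1/m$ of NSPI($m$) by one that is exponentially small in $m$. The constants have not been optimized, and the improvement is asymptotic.

**Remark 4.5 (average errors).** Fix a distribution $\rho$, and let $\mathcal D$ consist of all distributions $\rho P^{\pi_1}\cdots P^{\pi_k}$ with $k\ge0$. The functional $f\mapsto\sup_{\nu\in\mathcal D}\nu f$ has the properties of $\langle\cdot\rangle$ listed in Section 2, and the proofs use no others. Suppose that $\nu\le C\mu$ for all $\nu\in\mathcal D$, and that the solver guarantees only $\mu(T^*W-T^\pi W)\le\epsilon$. Then NestPG satisfies $\rho(V^*-V^\pi)\le3C\epsilon H(48\lambda)^L$. This coverage condition is stronger than the discounted conditions of Scherrer (2014).

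### 4.2 Convergence Rates under Tabular Softmax Parametrization

Let $\mu$ have full support. As the solver, take exact gradient ascent on $\theta\mapsto\mu(T^{\pi_\theta}W)$, with tabular softmax policies, uniform initialization and step size $1/(2R^*H)$.

**Theorem 4.6.** *Let $m/\log H\to\infty$ and $0<\delta\le R^*H$. NestPG with memory $m$ finds a stationary policy with $\|V^*-V^\pi\|_\infty\le\delta$ in at most*
$$H^{3+o(1)}\;\frac{R^*|\mathcal A|^2}{\delta}\,\Big\|\frac1\mu\Big\|_\infty\log\frac{2R^*H}{\delta}$$
*gradient steps. The $o(1)$ term depends only on $H$ and $m$.*

Up to logarithms, the corresponding result of Klein et al. (2024, Thm. 4.8) has $H^4$ in place of $H^{3+o(1)}$ and stores $H$ policies.

## 5 Limits of Replay

Each lower bound uses one MDP and one solver against all schemes with a given number of calls. The bounds therefore hold even if the scheme knows the MDP. They concern worst-case solvers, and the size of the MDP grows with the number of calls.

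### 5.1 Deterministic Replay

**Theorem 5.1.** *For every $M\ge1$ there are a finite deterministic MDP and an $\epsilon$-accurate solver with the following property. Suppose that a scheme makes at most $M$ calls, that every plan it gives to the solver has a non-random first entry, and that its output plan uses at most $m$ policies. Then its loss is at least*
$$\frac{\epsilon H}{1-\gamma^m}\Big(1-\gamma^{m\lfloor R^*/\epsilon\rfloor}\Big).$$
*If $\epsilon\le R^*/H$, this is at least $\epsilon H^2/(3m)$.*

The limiting loss of NSPI($m$) is at most $\epsilon H/(1-\gamma^m)$ (Scherrer, 2014, App. A). Hence the theorem is sharp as $\epsilon/R^*\to0$, including its constant. It holds even with unlimited memory during training. Together with Corollary 4.4, it separates deterministic from random replay exponentially.

### 5.2 Arbitrary Replay

**Theorem 5.2.** *Let $\epsilon\le R^*/H^2$, and let $m\ge1$ and $k\ge0$ be integers with $\binom{m+k}{m}\le H/4$. For every $M\ge1$ there are a finite deterministic MDP and an $\epsilon$-accurate solver such that every scheme with memory $m$ and at most $M$ calls has loss at least*
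$$(k+1)\,\epsilon H/11 .$$

Since $\binom{m+k}m\le(k+1)^m$, the loss is $\Omega(\epsilon H^{1+1/m})$. So bounded memory cannot give loss $\epsilon H^{1+o(1)}$. Since also $\binom{m+k}m\le(m+1)^k$, loss $O(\epsilon H)$ requires $m=H^{\Omega(1)}$. So with polylogarithmic memory, the factor $H^{o(1)}$ in Corollary 4.4 cannot be replaced by a constant.

## 6 Conclusion and Future Work

The storage cost of DynPG is unavoidable when policies are replayed in a fixed order. With random holding times and random skips, slightly more than logarithmically many policies suffice for nearly linear error propagation, and no critic is needed.

The deterministic trade-off is settled, but our upper and lower bounds for random replay do not match. Two questions remain.

- Can memory $o(\log H)$ give loss $\epsilon H^{2-\Omega(1)}$? Theorem 5.2 does not exclude this.
- Can polylogarithmic memory give loss $\epsilon H\,\mathrm{polylog}(H)$? Theorem 5.2 shows that $\Omega(\log H/\log\log H)$ policies are necessary.

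## A Auxiliary Results

### A.1 Changing the Scale

**Lemma A.1.** *Let $1\le t'<t\le H$, $q=p_t/p_{t'}$ and $\beta=1-t'/t$. Fix $W$ and define*
$$\mathcal T^\pi U=T^\pi_{t'}\big((1-q)U+qW\big),\qquad\mathcal T^*U=\max_\pi\mathcal T^\pi U .$$
*These operators are monotone, and*
$$\langle\mathcal T^\pi U-\mathcal T^\pi U'\rangle\le\beta\langle U-U'\rangle .\tag{4}$$
*Moreover, $T_t^\pi W$ is a fixed point of $\mathcal T^\pi$, and $T_t^*W$ is a fixed point of $\mathcal T^*$.*

*Proof.* Solving (1) at scale $t'$ gives
$$\mathcal T^\pi U-\mathcal T^\pi U'=\gamma p_{t'}(1-q)\sum_{j\ge0}(1-1/t')^j(P^\pi)^{j+1}(U-U').$$
The coefficients are nonnegative, and their sum is $\gamma(p_{t'}-p_t)t'=(1/t'-1/t)t'=\beta$. This gives monotonicity and (4). For every $U$,
$$(1-p_t)U+p_tW=(1-p_{t'})U+p_{t'}\big((1-q)U+qW\big).$$
Hence $U=T_t^\pi W$ solves the equation that defines $\mathcal T^\pi U$. The same argument applies with $T^*$ in place of $T^\pi$. ∎

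### A.2 The Skipping Chain

Let $Z_0,Z_1,\dots$ be independent copies of $Z$, and put $\phi(d,z)=\max(d+1,z)$. Define two chains by $X_0=0$, $Y_0=Z_0$ and
$$X_k=\phi(X_{k-1},Z_k),\qquad Y_k=\phi(Y_{k-1},Z_k).$$
Let $\tau=\min\{k:X_k\ge n\}$, so that $\tau\le n$.

**Lemma A.2.** *We have $X_k\le Y_k$ for all $k$. With $\beta=1-1/b$,*
$$\mathbb E\beta^\tau\le\frac34\qquad\text{and}\qquad\sum_{k\ge0}\mathbb P\big(X_k<\min(Y_k,n)\big)\le2\lambda .$$

*Proof.* By induction, $Y_k=\max(X_k,Z_0+k)$, and $X_k$ is the maximum of $k$ and the numbers $Z_i+k-i$ for $1\le i\le k$. Thus, for $0\le k\le d+1$,
$$\mathbb P(X_k\le d)=\prod_{z=d-k+1}^{d}\frac z{z+2}=\frac{(d-k+1)(d-k+2)}{(d+1)(d+2)} .\tag{5}$$

Taking $d=n-1$ gives $\mathbb P(\tau>k)$, and summation yields
$$\sum_{k<n}\mathbb P(\tau>k)=\frac{n+2}3,\qquad\sum_{k<n}k\,\mathbb P(\tau>k)=\frac{(n-1)(n+2)}{12}.$$
Since $\beta^k\ge1-k/b$ and $n-1<b\le n$,
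$$1-\mathbb E\beta^\tau=\frac1b\sum_{k<n}\beta^k\,\mathbb P(\tau>k)\ge\frac{n+2}{3b}\Big(1-\frac{n-1}{4b}\Big)\ge\frac14 .$$

For the second bound, let $1\le k\le d$. By (5),
$$\mathbb P(X_k=d)=\frac{2k(d-k+1)}{d(d+1)(d+2)} .$$
On this event, $X_k<Y_k$ holds exactly when $Z_0>d-k$. The latter event is independent of $X_k$ and has probability $2/(d-k+2)$. Therefore
$$\sum_{k\ge0}\mathbb P(X_k=d<Y_k)\le\sum_{k=1}^d\frac{4k}{d(d+1)(d+2)}=\frac2{d+2}.$$
For $d=0$ the left side is $1$, so the bound $2/(d+2)$ holds there too. Finally, $\sum_{d<n}2/(d+2)\le2\log(n+1)$. ∎

### A.3 The Skew Set-Pair Inequality

**Theorem A.3 (Frankl, 1982).** *Let $(A_i,B_i)$, $1\le i\le N$, be pairs of finite sets with $|A_i|\le m$ and $|B_i|\le k$. Suppose that $A_i\cap B_i=\emptyset$ for all $i$, and that $A_i\cap B_j\ne\emptyset$ for all $i<j$. Then $N\le\binom{m+k}m$.*

The theorem is usually stated for sets of exactly these sizes. Padding each set with new elements gives the form above.

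## B Proofs of Section 4

### B.1 Proof of Proposition 4.1

Let $W$ be the value of $\Lambda$, and use the operators of Lemma A.1, for which $\beta=1-1/b$. Write $U^\pi=T_t^\pi W$, and let $\pi^\circ$ attain $U^*=T_t^*W$. Put $\pi_d=\bar\pi$ for $d\ge n$.

Let $U_d$ be the value of $\Lambda_d$, and let $W_d=\mathbb EU_{\phi(d,Z)}$. For $d<n$ the plan $\Gamma_d$ has value $(1-q)W_d+qW$. For $d\ge n$ we have $U_d=W_d=U^{\bar\pi}$. Hence
$$U_d=\mathcal T^{\pi_d}W_d\quad(d\ge0),\qquad\langle\mathcal T^\pi W_d-U_d\rangle\le e\quad(d<n,\ \text{all }\pi).$$
We use the following consequence of (4) three times. For every policy $\pi$, every vector $V$ and every $d<n$,
$$\langle\mathcal T^\pi V-U_d\rangle\le e+\beta\langle V-W_d\rangle .\tag{$*$}$$

**Truncation and optimization error.** Apply $(*)$ with $\pi=\pi^\circ$ and $V=U^*$. For $d<n$ this gives
$$\langle U^*-U_d\rangle\le e+\beta\,\mathbb E\langle U^*-U_{\phi(d,Z)}\rangle .$$
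For $d\ge n$ the left side equals $G$. Iterating along $(X_k)$ up to time $\tau$ and using Lemma A.2,
$$\langle U^*-U_0\rangle\le be+G\,\mathbb E\beta^\tau\le be+\tfrac34G .$$

**Stationary policy error.** For integers $0\le x\le y$ we claim that
$$\langle U_y-U_x\rangle\le e\,\mathbf 1\{x<\min(y,n)\}+\beta\,\mathbb E\langle U_{\phi(y,Z)}-U_{\phi(x,Z)}\rangle .$$
If $x=y$ or $x\ge n$, both sides vanish. Otherwise the claim follows from $(*)$ with $\pi=\pi_y$, $V=W_y$ and $d=x$, together with sublinearity.

Now $W_0=\mathbb EU_{Y_0}$. Iterate the claim $n$ times along $(X_k,Y_k)$. The remainder vanishes because $X_n\ge n$, so Lemma A.2 gives
$$\langle W_0-U_0\rangle\le\mathbb E\langle U_{Y_0}-U_{X_0}\rangle\le2\lambda e .\tag{6}$$
Since $U_0=\mathcal T^{\pi_0}W_0$ and $U^{\pi_0}=\mathcal T^{\pi_0}U^{\pi_0}$, inequality (4) implies
$$\langle U_0-U^{\pi_0}\rangle\le\beta\langle W_0-U_0\rangle+\beta\langle U_0-U^{\pi_0}\rangle .$$
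Thus $\langle U_0-U^{\pi_0}\rangle\le2b\lambda e$. Adding this to the bound on $\langle U^*-U_0\rangle$ proves (2).

**Starting point of the inner calls.** By monotonicity and backward induction, $U_d\le U^*$ and $\mathcal T^*W_d\le U^*$ for all $d$.

Next apply $(*)$ with $\pi=\bar\pi$ and $V=U^{\bar\pi}$. Since $e+\beta be=be$, backward induction gives $\langle U^{\bar\pi}-U_d\rangle\le be$ for all $d$, and hence $\langle U^{\bar\pi}-W_d\rangle\le be$. Therefore
$$g_{t'}(\bar\pi;\Gamma_d)=\langle\mathcal T^*W_d-\mathcal T^{\bar\pi}W_d\rangle\le\langle U^*-U^{\bar\pi}\rangle+\beta\langle U^{\bar\pi}-W_d\rangle\le G+be .\qquad∎$$

### B.2 Proofs of Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* We use induction on $\ell$. The case $\ell=0$ is the accuracy of the solver.

In a pass at level $\ell\ge1$, the induction hypothesis and (3) give $e\le\epsilon_{\ell-1}+\zeta(G+be)$. As $\zeta b\le1/2$, it follows that $e\le2\epsilon_{\ell-1}+2\zeta G$. By (2) and $\lambda>1$, the gap after the pass is at most
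$$\tfrac34G+3b\lambda e\le\tfrac78G+6b\lambda\,\epsilon_{\ell-1}=\tfrac78G+\tfrac18\epsilon_\ell .$$
After $K$ passes, the gap is at most $\epsilon_\ell$ plus $(7/8)^K$ times the initial gap. Finally,
$$(7/8)^K\le\exp(-5\lambda)=(n+1)^{-5}\le\zeta,$$
because $48b\lambda\le24(n+1)^2$ and $n\ge2$. ∎

*Proof of Theorem 4.3.* Here $b^L=H$, so the gap at level $L$ is the loss, and $\epsilon_L=\epsilon H(48\lambda)^L$. The first incumbent has loss at most $2R^*H$. Since $\zeta\le1/2$, the loss after $J$ updates is at most
$$2\epsilon_L+2^{1-J}R^*H\le2\epsilon_L+\epsilon H\le3\epsilon_L .$$
Each update makes $(nK)^L$ solver calls, and $nK\le2b\cdot41\lambda$. The memory was counted in Section 3.2. ∎

### B.3 Proof of Corollary 4.4

**Part 1.** Put
$$n_0=\Big\lfloor\tfrac12\min\Big(\frac m{\log_2H},\,\log H\Big)\Big\rfloor,\qquad L=\Big\lceil\frac{\log H}{\log n_0}\Big\rceil .$$
Then $n_0\to\infty$. For large $H$ we have $n\le n_0$ and $L\le2\log_2H$, so $nL\le m$. Moreover,
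$$L\log(82\lambda)\le\Big(1+\frac{\log H}{\log n_0}\Big)\log\big(82\log(n_0+1)\big)=o(\log H).$$
The claim follows from Theorem 4.3.

**Part 2.** Take $b=n=1000$, $L=\lfloor(m-1)/1000\rfloor$ and $t'=1000^L$. Then $t'\le H^{0.7}<H$. Let $\beta=1-t'/H$.

Given a stored policy $\pi$, let $\Lambda$ be the plan that plays $\pi$ forever. Iterate $\mathrm{Improve}_L(\cdot,\Lambda)$ starting from $\pi$. The initial gap is at most $2R^*H$ and $\zeta<1/2$. By Proposition 4.2, a fixed finite number of iterations produces $\pi'$ with $g_{t'}(\pi';\Lambda)\le2\epsilon_L$. Then replace $\pi$ by $\pi'$ and repeat. The memory is at most $1000L+1\le m$.

Apply Lemma A.1 with $t=H$, and put $U=\mathcal T^{\pi'}V^\pi$. Comparing $\pi'$ first with an optimal policy and then with $\pi$ gives
$$\langle V^*-U\rangle\le\beta\langle V^*-V^\pi\rangle+2\epsilon_L,\qquad\langle V^\pi-U\rangle\le2\epsilon_L .$$
As in the step after (6), the second inequality implies $\langle U-V^{\pi'}\rangle\le2\beta\epsilon_L/(1-\beta)$. Hence
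$$\langle V^*-V^{\pi'}\rangle\le\beta\langle V^*-V^\pi\rangle+\frac{2\epsilon_L}{1-\beta}.$$
After sufficiently many rounds, the loss is at most
$$\frac{3\epsilon_L}{(1-\beta)^2}=3\epsilon H^2\Big(\frac{48\log1001}{1000}\Big)^L\le3\epsilon H^23^{-L}\le9\epsilon H^23^{-m/1000}.\qquad∎$$

### B.4 Proof of Theorem 4.6

We first repeat the bandit argument of Mei et al. (2020) and Klein et al. (2024) for a general plan. Put $B=R^*H$. The gradient updates decouple across states. At state $s$ they ascend $f(\theta)=\sum_a\pi_\theta(a)Q(a)$ with step size $\alpha=\mu(s)/(2B)$. Here $Q(a)\in[-B,B]$ is the value of taking action $a$ and then following the plan.

The second derivative of $f$ in direction $v$ is $\mathbb E_{\pi_\theta}[(Q-f)(v-\mathbb E_{\pi_\theta}v)^2]$. Its absolute value is at most $2B\|v\|_2^2$. Each step therefore increases $f$ by at least $\frac\alpha2\|\nabla f\|_2^2$.

Let $a^*$ maximize $Q$, and put $\Delta=Q(a^*)-f$. The partial derivatives of $f$ are $\pi_\theta(a)(Q(a)-f)$. If $a^*$ has a largest logit, then it also has a largest partial derivative. Starting from the uniform policy, we thus keep $\pi_\theta(a^*)\ge1/|\mathcal A|$ and $\|\nabla f\|_2\ge\Delta/|\mathcal A|$.

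Consequently each step increases $1/\Delta$ by at least $\alpha/(2|\mathcal A|^2)$, unless $\Delta=0$. So the solver is $\epsilon$-accurate after
$$N=\Big\lceil4R^*H|\mathcal A|^2\,\|1/\mu\|_\infty\,\epsilon^{-1}\Big\rceil$$
steps.

Choose $L$ as in the proof of Corollary 4.4(1), and set $\epsilon=\delta/(3H(48\lambda)^L)=\delta H^{-1-o(1)}$. By Theorem 4.3 the loss is at most $\delta$, and there are at most $H^{1+o(1)}\log(2R^*H/\delta)$ calls. Multiplying by $N$ proves the theorem. ∎

## C Proofs of Section 5

In both constructions the solver returns *constant* policies, which play the same action in every state. Every plan that a scheme can form is then a random sequence of actions, and it suffices to specify the solver on such plans. The state $\dagger$ is absorbing and has reward zero.

### C.1 Proof of Theorem 5.1

**The MDP.** The states are $\dagger$ and the subsets $S\subseteq\{1,\dots,M\}$, which we view as sets of running countdown timers. The actions are $1,\dots,M$ and *pass*. In state $S$, action $k$ forms $S'=S\cup\{k\}$, and *pass* forms $S'=S$. The reward is $\max(R^*-\epsilon|S'|,0)$. The next state is $\dagger$ if $1\in S'$, and $\{j-1:j\in S'\}$ otherwise. Always passing shows that $V^*(\emptyset)=R^*H$.

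**The solver.** If the plan begins with *stop*, return the constant policy $1$. If it begins with the constant policy $k$, return the constant policy $k+1$. The $j$-th call returns an action that is at most $j$, so this is well defined.

For any fixed sequence of later actions, an extra timer can only lower the rewards. Hence *pass* is greedy. Relative to *pass*, the solver's action loses at most $\epsilon$ of immediate reward. If the plan stops, there is no further loss. Otherwise, the states reached by *pass* and by $k+1$ are both $\dagger$, or they differ at most by the element $k$. The plan's first action adds $k$ in either case, so all later rewards agree. The solver is therefore $\epsilon$-accurate.

**The loss.** Fix a realization of the output plan, start from $\emptyset$, and consider time $u\ge0$. If the episode has stopped or reached $\dagger$, the reward falls short of $R^*$ by $R^*$.

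Otherwise, some action has been played at least $\lceil(u+1)/m\rceil$ times during $0,\dots,u$. The timers it started are all still running. Their values are distinct, because they started from the same value at different times.

In both cases the shortfall is at least $\min(R^*,\epsilon\lceil(u+1)/m\rceil)$. The loss is therefore at least
$$\epsilon\sum_{j=0}^{\lfloor R^*/\epsilon\rfloor-1}\ \sum_{u\ge jm}\gamma^u=\epsilon H\,\frac{1-\gamma^{m\lfloor R^*/\epsilon\rfloor}}{1-\gamma^m}.$$
If $\epsilon\le R^*/H$, the numerator is at least $1-\gamma^{H/2}\ge1-\exp(-1/2)>1/3$. Together with $1-\gamma^m\le m/H$, this gives the last claim. ∎

### C.2 Proof of Theorem 5.2

**The MDP.** Each policy will be named by the set of names of the policies it was trained against. Define $\mathcal N_0=\emptyset$ and
$$\mathcal N_{j+1}=\{x\subseteq\mathcal N_j:|x|\le m\}.$$
These finite sets increase with $j$. The *rank* of $x$ is the least $j$ with $x\in\mathcal N_j$, so every element of $x$ has smaller rank than $x$. The actions are *pass* and the elements of $\mathcal N_M$.

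Let $h=\lfloor H\rfloor$. A *cover* of an action sequence $w=(w_0,\dots,w_{h-1})$ is a family $S_0,\dots,S_{h-1}\subseteq\mathcal N_M$ such that

1. $w_u\in S_u$ whenever $w_u\ne\textit{pass}$;
2. $x\cap S_u\ne\emptyset$ whenever $v<u$ and $x\in S_v$.

Let $c(w)$ be the smaller of $h^2$ and the least total size $\sum_u|S_u|$ of a cover. If no cover exists, put $c(w)=h^2$.

The states are $\dagger$ and the action sequences of length less than $h$. Each action is appended to the current sequence. Completing a sequence $w$ of length $h$ earns $\epsilon(h^2-c(w))\in[0,R^*]$ and leads to $\dagger$. All other rewards are zero. The all-pass sequence has $c=0$, so the optimal value at the empty sequence is $\gamma^{h-1}\epsilon h^2$.

**The solver.** Given a plan, let $x$ be the set of actions of the constant policies that it uses, and return the constant policy $x$. The memory is $m$, so by induction the $j$-th call returns an element of $\mathcal N_j$.

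To check accuracy, fix a state of length $v$, an alternative action and a realization of the plan. If the plan stops before the sequence is complete, both actions have return zero.

Otherwise, let $w$ and $\tilde w$ be the complete sequences obtained with $x$ and with the alternative action. Take a cover of $\tilde w$ and add $x$ to $S_v$. The result covers $w$, since $w_u\in x\cap S_u$ for every $u>v$. Hence $c(w)\le c(\tilde w)+1$, and this also holds trivially when $c(\tilde w)=h^2$. So $x$ loses at most $\epsilon$ in every realization, and the solver is $\epsilon$-accurate.

**The loss.** Fix a realization of the output plan, started from the empty sequence. If it stops before the sequence is complete, it loses $\gamma^{h-1}\epsilon h^2$. Otherwise it produces a sequence $w$ without *pass* and loses $\gamma^{h-1}\epsilon\,c(w)$.

In any cover of $w$, all the sets $S_u$ are nonempty. Choose $x_u\in S_u$ of least rank. Then $|x_u|\le m$ and $x_u\cap S_u=\emptyset$, while $x_v\cap S_u\ne\emptyset$ for $v<u$.

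Apply Theorem A.3 to those pairs $(x_u,S_u)$ for which $|S_u|\le k$. There are at most $\binom{m+k}m\le H/4\le h/2$ of them. Therefore
$$\sum_u|S_u|\ge(k+1)h/2 .$$
Since $k+1\le\binom{m+k}m\le h$, we also have $h^2\ge(k+1)h/2$. Every realization thus loses at least $\gamma^{h-1}\epsilon(k+1)h/2$.

Finally, $h\ge H/2$ and $\gamma^{h-1}\ge(1-1/H)^{H-1}\ge\exp(-1)$. The loss is therefore at least $(k+1)\epsilon H/11$. ∎
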